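# Counting Activation Patterns: An Elementary Proof of the iGraphMix Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix is an Input Mixup method for node classification. Its main theorem bounds the generalization gap of a two-layer graph convolutional network (GCN) over a weight space induced by mixing. The existing argument propagates transductive Rademacher complexity through the layers and imports its main estimates. This paper gives a short, self-contained proof. Every logit vector is a linear combination of vectors from one finite dictionary, and the squared loss is quadratic in the logits, so one tail bound and one union bound suffice. We obtain the stated inequality on the whole weight space, for every radius and for both signs of the gap, with explicit values for its two unspecified functions. Examples show that the data-dependent constant must be allowed to be infinite, and that the value proposed for it in the original appendix is too small.

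## 1 Introduction

*iGraphMix* (Jeong et al., 2024) creates virtual training nodes by interpolating the features and labels of two nodes and sampling from their neighborhoods. Its authors associate a quadratic regularizer with this procedure. Their main result, Theorem 5.3, bounds the generalization gap of all two-layer GCNs whose first layer and regularizer are bounded.

Two difficulties arise in proving such a bound. First, the weight space is infinite and the network is nonlinear. The original argument addresses this with transductive Rademacher complexity (TRC). It uses a general TRC risk bound, rules for linear combinations and convex hulls, a chain of auxiliary logit spaces, and an imported first-layer estimate. Second, the regularizer depends on the labeled nodes and the squared loss is unbounded, whereas the TRC risk bound concerns a fixed class of bounded loss vectors.

We handle both difficulties with a finite dictionary that depends only on the graph and its features. With high probability, the labeled and unlabeled averages nearly agree for every product of two dictionary vectors, and for every product of a dictionary vector with the labels. Expanding the square then bounds the gap of every network at once. The weight constraint is inserted afterwards, so its dependence on the labeled nodes causes no trouble.

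This paper makes three contributions. First, we prove the bound without any complexity measure, contraction principle, or concentration inequality for suprema. The entire argument is Section 4 and Appendices A.1–A.3. Second, we give an explicit constant that does not depend on the weights, labels, radius, or confidence level. Last, we show that two stronger readings of the theorem are false: the constant cannot be finite on every graph, and it cannot take the value given in the original appendix with a vanishing remainder.

## 2 Related Works

**Generalization of Mixup and GCNs** Zhang et al. (2021) analyzed Mixup through a covariance regularizer. El-Yaniv & Pechyony (2009) introduced TRC, and Esser et al. (2021) applied it to GCNs. Jeong et al. (2024) combined these approaches, and theirs is the only earlier argument for the iGraphMix bound that we know. Later transductive bounds use Fourier analysis (Martirosyan et al., 2026) or optimal transport (Park et al., 2026), and are stated in terms of other quantities. Our proof uses none of these bounds.

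**Activation Patterns and Random Splits** The ingredients of our proof are classical. Counting patterns and taking a union bound over a random split goes back to Vapnik & Chervonenkis (1971), and the count of linear threshold patterns appears in Cover (1965). The closest source for our dictionary is Pilanci & Ergen (2020), who represented ReLU networks by diagonal pattern matrices to make training convex. The coefficient sum in Eq. (4) is the path norm of Neyshabur et al. (2015). Our tail bound is of the type in Hoeffding (1963), and its subsampling step also appears in Tolstikhin et al. (2015). Barber (2024) gives more general inequalities of this kind. Our contribution is to show that these ingredients suffice for the iGraphMix bound, and we prove the versions that we need.

## 3 Preliminaries

**Notations** Fix an undirected graph on $n$ nodes with adjacency matrix $A$, features $X\in\mathbb R^{n\times d_0}$, and labels $Y\in\{-1,1\}^n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean column norm. The symbol $\circ$ denotes the entrywise product. Put
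$$
\bar A=A+I,\qquad F=\bar AX,\qquad B_2=\|\bar A\|_\infty\|F\|_{2\to\infty},\qquad B_\infty=\|\bar A\|_\infty\max_{i,j}|F_{ij}|.
$$
We assume $F\ne0$, since otherwise every logit and every gap below is zero.

**Graph Neural Networks** We work in the setting of Section 5 of Jeong et al. (2024). The activation $\sigma$ is ReLU, so $L_\sigma=1$. The network $f$ with weights $W_1\in\mathbb R^{d_0\times d_1}$ and $W_2\in\mathbb R^{d_1}$ computes
$$
H=\sigma(FW_1),\qquad Z=\bar AHW_2,
$$
and its loss at node $i$ is $\frac12(Z_i-Y_i)^2$.

As in the transductive model on which the original theorem rests, the labeled set $T$ is a uniformly random set of $m$ nodes, where $1\le m<n$. Let $\hat{\mathcal L}(f)$ and $\mathcal L(f)$ be the average losses on $T$ and on its complement. Put $\eta=n/(m(n-m))$. Let $\xi_i=-1/m$ for $i\in T$ and $\xi_i=1/(n-m)$ otherwise. Since $\sum_i\xi_i=0$ and $Y_i^2=1$, the generalization gap is
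$$
G(f):=\mathcal L(f)-\hat{\mathcal L}(f)=\tfrac12\,\xi^\top(Z\circ Z)-\xi^\top(Y\circ Z).\tag{1}
$$

**Theoretical Analysis on iGraphMix** Draw $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$ and an independent uniform permutation $P$ of the labeled nodes. Let $M_p$ be a random mask with dropping probability $p$. Define
$$
\check H=\lambda H+(1-\lambda)PH,\qquad \check A=M_{1-\lambda}\circ A+M_\lambda\circ(PAP^\top),
$$
and let $\Delta_v$ be row $v$ of $(\check A+I)\check H-\bar AH$. The regularizer and weight space of Jeong et al. (2024) are
$$
S=\frac1m\sum_{v\in T}\mathbb E[\Delta_v^\top\Delta_v],\qquad \mathcal R(W_2)=\tfrac12W_2^\top SW_2,
$$
$$
\boldsymbol f_{\rm iGraphMix}=\{f:\ \|W_1\|_\infty\le\omega,\ \mathcal R(W_2)\le\omega\},\qquad\omega>0.\tag{2}
$$
Note that $S$ depends on $W_1$ and $T$, but not on $Y$.

*Remark* 3.1 (The statement to be proved; Jeong et al., 2024, Theorem 5.3). Let $a=2L_\sigma\omega$ and $b=\omega\sqrt{2/d_1}$. The theorem asserts that, for some functions $c=Q(\alpha,A,X)$ and $O(n,m,\delta)$, with probability at least $1-\delta$ every $f\in\boldsymbol f_{\rm iGraphMix}$ satisfies
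$$
G(f)\le\frac{nabc}{m(n-m)}\|\bar A\|_\infty\|\bar AX\|_{2\to\infty}\sqrt{\log n}+O(n,m,\delta).\tag{3}
$$
The statement leaves both functions unspecified. The original appendix proposes the weight-dependent value $c_0=\sqrt{d_1}\|S^{\dagger/2}\|_\infty$ for $c$, where $S^{\dagger/2}$ is the square root of the pseudoinverse of $S$.

## 4 Our Method: A Finite Dictionary

Once we know the nodes on which a ReLU unit is active, its output is linear in its weights. Although the weights vary continuously, there are only finitely many active sets. This motivates the following definition.

**Definition 4.1** (Dictionary). For $w\in\mathbb R^{d_0}$, let $D_w$ be the diagonal matrix whose $i$-th entry is $1$ if $(Fw)_i>0$ and $0$ otherwise. Set
$$
\mathcal D=\{\bar AD_wF_{:,j}:\ w\in\mathbb R^{d_0},\ 1\le j\le d_0\}.
$$
On the span of $\mathcal D$, define the norm $\|z\|_{\mathcal D}=\min\{\sum_g|z_g|:\ z=\sum_{g\in\mathcal D}z_g\,g\}$.

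The dictionary does not depend on $T$. If $w_l$ is column $l$ of $W_1$, then $\sigma(Fw_l)=D_{w_l}Fw_l$. Therefore
$$
Z=\sum_{j,l}(W_1)_{jl}(W_2)_l\,\bar AD_{w_l}F_{:,j},\qquad \|Z\|_{\mathcal D}\le\sum_{j,l}|(W_1)_{jl}(W_2)_l|.\tag{4}
$$

Let $\kappa(W_1)$ be the least nonnegative constant such that
$$
\|Z\|_{\mathcal D}\le\kappa(W_1)\sqrt{2\mathcal R(W_2)}\quad\text{for all }W_2,\tag{5}
$$
with value $\infty$ if no finite constant works. This condition number plays the role of $\|S^{\dagger/2}\|_\infty$, and Corollary 5.4 compares the two.

Put $\kappa_*=\sup_{W_1}\kappa(W_1)$. With the sizes fixed and the labeled nodes listed first, as in the original paper, $\kappa_*$ is a function of $(\alpha,A,X)$ alone.

## 5 Theoretical Analysis

We need two facts. The first bounds the size of the dictionary and of its elements.

**Lemma 5.1.** *We have $|\mathcal D|\le d_0(2n)^{d_0}$. Every $g\in\mathcal D$ satisfies $\|g\|_2\le B_2$ and $\|g\|_\infty\le B_\infty$.*

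The second says that a random split nearly balances any one fixed vector. Write $s=\min\{\eta B_2,\ \sqrt{2\eta}\,B_\infty\}$.

**Lemma 5.2.** *Fix $x\in\mathbb R^n$ with $\|x\|_2\le B_2$ and $\|x\|_\infty\le B_\infty$. For every $t>0$,*
$$
\Pr\big(|\xi^\top x|>2s\sqrt t\big)\le2e^{-t}.
$$

A union bound and Eq. (1) now give the theorem.

**Theorem 5.3** (Generalization Gap Bound for iGraphMix). *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\alpha,\omega>0$ and all $f\in\boldsymbol f_{\rm iGraphMix}$,*
$$
|\mathcal L(f)-\hat{\mathcal L}(f)|\le\frac{nabc}{m(n-m)}\|\bar A\|_\infty\|\bar AX\|_{2\to\infty}\sqrt{\log n}+O(n,m,\delta),
$$
*where $a=2L_\sigma\omega$, $b=\omega\sqrt{2/d_1}$, and*
$$
c=Q(\alpha,A,X):=4\sqrt{d_1}\,d_0^2B_\infty^3\kappa_*^4\in[0,\infty],\qquad O(n,m,\delta):=8\sqrt{\frac{\eta}{\log n}}\,\log\frac n\delta .
$$
*On the same event, the inequality also holds with $\kappa(W_1)$ in place of $\kappa_*$.*

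For $\delta\ge1/n$, the remainder is at most $16\sqrt{\eta\log n}$. We do not need the original assumption that labeled nodes are pairwise nonadjacent.

The original argument tacitly uses $HS^{\dagger/2}S^{1/2}=H$ when it changes variables in its Lemma B.8. That identity implies the hypothesis of the next corollary, as does invertibility of $S$.

**Corollary 5.4.** *If $\ker S\subseteq\ker(\bar AH)$, then*
$$
\kappa(W_1)\le d_0\|W_1\|_\infty\|S^{\dagger/2}\|_\infty<\infty.
$$
*If also $\omega\ge1/2$ and $f\in\boldsymbol f_{\rm iGraphMix}$, then on the event of Theorem 5.3,*
$$
|G(f)|\le4d_0^{3/2}\Lambda\cdot\frac{nabc_0}{m(n-m)}\|\bar A\|_\infty\|\bar AX\|_{2\to\infty}\sqrt{\log(n/\delta)}.
$$
*Here $\Lambda=1+B_\infty\|Z\|_{\mathcal D}$ bounds the Lipschitz constant of the loss on the range of the logits.*

Thus the weight-dependent bound is finite whenever the original change of variables is valid, even if $\kappa_*=\infty$. Appendix A contains the proofs.

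## 6 Examples

We examine the constant on graphs without edges, where every split satisfies the original nonadjacency assumption. In this case $\Delta_v=(1-\lambda)(H_{v'}-H_v)$ with $v'$ uniform in $T$, and $\mathbb E(1-\lambda)^2=\alpha/(4\alpha+2)$. Taking moments under the uniform distribution on $T$, we get
$$
S=\frac{\alpha}{2\alpha+1}\mathrm{Cov}_T(H),\qquad 2\mathcal R(W_2)=\frac{\alpha}{2\alpha+1}\mathrm{Var}_T(Z).\tag{6}
$$

### 6.1 One Feature

**An Explicit Constant** Let $d_0=1$ and $m\ge2$, and let $X$ have distinct positive entries. Then $\mathcal D=\{0,X\}$, every logit vector is $Z=zX$ for a scalar $z$, and $\|Z\|_{\mathcal D}=|z|$. Eq. (6) gives
$$
\kappa_*^2=\frac{2+1/\alpha}{\mathrm{Var}_T(X)}.
$$
Hence $Q$ is finite and decreases as $\alpha$ grows.

**The Fourth Power Is Necessary** Fix $n,m,d_1,\alpha$ and any remainder $O\ge0$. Take $X_i=1+\varepsilon i/n$, with $Y_1=1$ and all other labels $-1$. Choose $|z|=n(O+1)$ with sign opposite to that of $\xi_1$. As $\varepsilon\to0$, the gap of $Z=zX$ tends to $2|z\xi_1|\ge O+2$ on every split.

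After rescaling the layers to make $W_1$ small, this network lies in the space (2) with $\omega=z^2\varepsilon^2$. Since $ab$ is proportional to $\omega^2$, any $c$ in Eq. (3) that is independent of $\omega$ must have order at least $\varepsilon^{-4}$. This is the order of $\kappa_*^4$.

### 6.2 Identity Features

Let $X=I_n$, $Y=-\mathbf 1$, $\alpha=\omega=1$, $n=4d_1$, and $m=2d_1$.

**The Value $c_0$ Is Too Small** Given any split, choose $d_1$ disjoint triples, each with one labeled and two unlabeled nodes. Let column $l$ of $W_1$ be $1/3$ on triple $l$ and zero elsewhere, and let $W_2=3\cdot\mathbf 1$. Then $Z$ is the indicator of all unlabeled nodes and half of the labeled nodes. Thus $\mathcal R(W_2)=1/24$, the network lies in the space (2), and $G(f)=2-5/4=3/4$.

With $\Pi=\mathbf 1\mathbf 1^\top/d_1$, Eq. (6) gives
$$
S=\frac{I-\Pi/2}{27m},\qquad S^{-1/2}=\sqrt{27m}\,\big(I+(\sqrt2-1)\Pi\big),\qquad\|S^{-1/2}\|_\infty=\sqrt{27n}.
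$$
For $c=c_0$, the first term of Eq. (3) equals $24\sqrt{6\log n/n}$, which tends to zero. So for large $n$, Eq. (3) with $c_0$ fails on every split, for any remainder that tends to zero.

**The Value $\infty$ Cannot Be Excluded** On the same data, let $W_1$ have a single nonzero entry, equal to $1$, in the row of an unlabeled node $j$. Then $S=0$, so the weight space contains $Z=ze_j$ for every real $z$. The gap $(z^2+2z)/(2(n-m))$ is unbounded, and no finite $c$ and $O$ satisfy Eq. (3).

An unbounded absolute gap is the only reason for our constant to be infinite, on any graph. Appendix B proves this in the following form.

**Proposition 6.1.** *Fix the graph, features, split, and $\alpha,\omega>0$. Then $Q(\alpha,A,X)<\infty$ if and only if $|G(f)|$ is bounded over all $f\in\boldsymbol f_{\rm iGraphMix}$ and all $Y\in\{-1,1\}^n$.*

## 7 Conclusion

**Summary** The iGraphMix bound follows from counting activation patterns, balancing finitely many vectors across a random split, and expanding a square. The resulting constant is finite exactly when the absolute gap is bounded on the weight space for all labelings.

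**Future Works** Two quantitative questions remain. The first is the best power of $d_0$, which we have not optimized. The second is whether our remainder can be reduced to the order $\sqrt{\eta\log(e/\delta)}$ known for bounded losses (El-Yaniv & Pechyony, 2009).

# Appendices

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

Let $E$ be the row space of $F$, and let $r=\dim E\le d_0$. For an active set $J=\{i:(Fw)_i>0\}$, consider the polyhedron
$$
\{v\in E:\ (Fv)_i\ge1\text{ for }i\in J,\quad (Fv)_i\le0\text{ for }i\notin J\}.
$$
It contains a positive multiple of the projection of $w$ onto $E$. It contains no line, because $F$ is injective on $E$. Hence it has a vertex. This vertex determines $J$, and it is the unique solution in $E$ of some $r$ of the $2n$ equations $(Fv)_i=0$, $(Fv)_i=1$. There are therefore at most $(2n)^{d_0}$ active sets, each contributing at most $d_0$ vectors to $\mathcal D$.

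Multiplication by $D_w$ increases neither the Euclidean norm nor the maximum norm. Since $\bar A$ is symmetric, multiplication by $\bar A$ increases each by a factor of at most $\|\bar A\|_\infty$. This gives the two norm bounds. $\square$

### A.2 Proof of Lemma 5.2

Let $k=\min\{m,n-m\}$, so that $1/k\le\eta$. Given $T$, sample $i_1,\dots,i_k$ from $T$ and $j_1,\dots,j_k$ from its complement, independently for the two lists and uniformly without replacement. Then
$$
V=\frac1k\sum_{p=1}^k(x_{j_p}-x_{i_p})\quad\text{satisfies}\quad\mathbb E[V\mid T]=\xi^\top x.
$$
Unconditionally, the $2k$ sampled nodes form a uniform tuple of distinct nodes. Swapping each pair according to an independent fair coin therefore preserves the law of $V$. We apply Jensen's inequality, then $\cosh u\le e^{u^2/2}$ and $(u-v)^2\le2(u^2+v^2)$. For every real $\theta$, this gives
$$
\mathbb Ee^{\theta\xi^\top x}\le\mathbb Ee^{\theta V}
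=\mathbb E\prod_{p=1}^k\cosh\frac{\theta(x_{j_p}-x_{i_p})}k
\le\mathbb E\exp\Big(\frac{\theta^2}{k^2}\sum_{p=1}^k(x_{j_p}^2+x_{i_p}^2)\Big)\le e^{\theta^2s^2}.
$$
The last step holds because the sum is at most $\min\{B_2^2,2kB_\infty^2\}$. Markov's inequality with $\theta=\pm\sqrt t/s$ finishes the proof. $\square$

### A.3 Proof of Theorem 5.3

**Union bound.** Let $N=|\mathcal D|$. By Lemma 5.1, the at most $2N^2$ fixed vectors
$$
Y\circ g\quad\text{and}\quad(g\circ g')/B_\infty,\qquad g,g'\in\mathcal D,
$$
satisfy the hypotheses of Lemma 5.2. Also $2N\le(4n)^{d_0}\le n^{3d_0}$, since $n\ge2$. Take $t=6d_0\log(n/\delta)$. Then $4N^2e^{-t}\le\delta$, so with probability at least $1-\delta$ all these vectors satisfy
$$
|\xi^\top x|\le2s\sqrt t\le5s\sqrt{d_0\log(n/\delta)}.
$$
We work on this event from now on.

**Expanding the square.** For any network, write $Z=\sum_gz_g\,g$ with $\sum_g|z_g|=\beta:=\|Z\|_{\mathcal D}$. By Eq. (1),
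$$
\begin{aligned}
|G(f)|&\le\frac12\sum_{g,g'}|z_gz_{g'}|\,|\xi^\top(g\circ g')|+\sum_g|z_g|\,|\xi^\top(Y\circ g)|\\
&\le5s\Big(\beta+\frac{B_\infty\beta^2}2\Big)\sqrt{d_0\log(n/\delta)}.
\end{aligned}\tag{7}
$$

**Inserting the constraint.** Put $y=\sqrt{d_0}B_\infty\beta$ and $\tau=\sqrt{\log(n/\delta)/\log n}\ge1$. The arithmetic–geometric mean inequality gives $y\tau\le(y^4+3\tau^2)/4$ and $y^2\tau/2\le(y^4+\tau^2)/4$. Hence Eq. (7) implies
$$
|G(f)|\le\frac{5s\sqrt{\log n}}{B_\infty}\Big(y+\frac{y^2}2\Big)\tau\le\frac{5s\sqrt{\log n}}{B_\infty}\Big(\frac{y^4}2+\tau^2\Big).
$$
Let $\kappa$ be either $\kappa(W_1)$ or $\kappa_*$. If it is infinite, there is nothing to prove. Otherwise, for $f\in\boldsymbol f_{\rm iGraphMix}$, Eq. (5) gives $y^4\le4d_0^2B_\infty^4\kappa^4\omega^2$. Using $s\le\eta B_2$ in the first term and $s\le\sqrt{2\eta}B_\infty$ in the second, we obtain
$$
|G(f)|\le10\,\omega^2d_0^2B_\infty^3\kappa^4\cdot\eta B_2\sqrt{\log n}+5\sqrt2\sqrt{\frac\eta{\log n}}\log\frac n\delta.
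$$
Finally, $abc=8\sqrt2\,\omega^2d_0^2B_\infty^3\kappa^4$. Since $10\le8\sqrt2$ and $5\sqrt2\le8$, the theorem follows. $\square$

### A.4 Proof of Corollary 5.4

Let $\rho=\|S^{\dagger/2}\|_\infty$ and $W_2'=S^{\dagger/2}S^{1/2}W_2$. Since $W_2-W_2'\in\ker S$, replacing $W_2$ by $W_2'$ leaves $Z$ unchanged. Moreover,
$$
\|W_2'\|_\infty\le\rho\|S^{1/2}W_2\|_2=\rho\sqrt{2\mathcal R(W_2)}.
$$
Eq. (4) now gives $\|Z\|_{\mathcal D}\le d_0\|W_1\|_\infty\rho\sqrt{2\mathcal R(W_2)}$, which is the first claim.

For $\omega\ge1/2$ and $f\in\boldsymbol f_{\rm iGraphMix}$, it follows that $\beta\le2d_0\omega^2\rho=d_0abc_0/\sqrt2$. Substitute this into Eq. (7), using $\beta+B_\infty\beta^2/2\le\Lambda\beta$, $s\le\eta B_2$, and $5/\sqrt2\le4$. $\square$

## B Proof of Proposition 6.1

If $\kappa_*<\infty$, then $\|Z\|_\infty\le B_\infty\kappa_*\sqrt{2\omega}$ on the weight space, so the gaps are bounded.

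Conversely, suppose $|G(f)|\le C$ on the weight space for all labelings. Given $f$ in this space, choose $Y$ so that $\xi_iY_iZ_i\ge0$ for every $i$. By Eq. (1), the gaps for $-Y$ and $Y$ differ by $2\sum_i|\xi_iZ_i|$. Since $|\xi_i|\ge1/n$, we get $\|Z\|_1\le nC$. Norms on the span of $\mathcal D$ are equivalent, so $\|Z\|_{\mathcal D}\le C'$ on the weight space for some finite $C'$.

Now take any network. The rescaling $(W_1,W_2)\mapsto(qW_1,W_2/q)$ with $q>0$ preserves $Z$ and $\mathcal R$, so we may assume $\|W_1\|_\infty\le\omega$.

- If $\mathcal R(W_2)>0$, scale $W_2$ until $\mathcal R=\omega$. By homogeneity, $\|Z\|_{\mathcal D}\le C'\sqrt{\mathcal R(W_2)/\omega}$ for the original network.
- If $\mathcal R(W_2)=0$, every multiple of $W_2$ is admissible, which forces $Z=0$.

Thus $\kappa_*\le C'/\sqrt{2\omega}<\infty$. $\square$
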